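# A Short Proof of the Approximation Guarantee for Exogenous Event Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The events of a marked temporal point process (MTPP) are caused either by earlier events or by outside sources. Zhang, Iyer, Tendulkar, Aggarwal and De (NeurIPS 2021) separate the two kinds by maximizing a likelihood jointly over the model parameters and a set of $k$ exogenous events. Their main result is that the resulting set function is monotone and $\alpha$-submodular, so that stochastic greedy selection attains the factor $1-\exp(-\alpha)-\alpha\delta$, up to a training error. We give a short, self-contained proof. First, we bound all marginal gains by comparison with one test parameter, which needs no gradients and improves the constant for linear MTPPs. Next, we sum these bounds and find that *every* set of $k$ events attains the larger factor $\alpha$. The guarantee therefore needs no analysis of the algorithm, the sampling or the training error. Finally, we give a brief proof of the extension to arbitrary monotone $\alpha$-submodular functions. The published statements need a normalization and, for nonlinear MTPPs, corrected constants. We supply both and show that they are necessary.

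## 1 Introduction

An event in an MTPP is *endogenous* if past events triggered it, and *exogenous* otherwise. Data rarely record which is which. Zhang et al. [1] therefore score a candidate set $\mathcal S$ of exogenous events by the best log-likelihood $F(\mathcal S)$ attainable with that labeling. They prove that $F$ is monotone and $\alpha$-submodular with an explicit $\alpha$ (their Theorems 3–6). Their main guarantee (their Theorem 7) then applies to the stochastic greedy algorithm with inexact training.

That proof has two stages. The first estimates the fitted parameters. For linear models it uses the stationarity equations to bound their norm from above, and then again to bound it from below. The second stage imports a sampling lemma from [2] and carries the training error through the greedy recursion. We replace the first stage by an averaging argument and show that the second is unnecessary for this objective.

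### 1.1 Our contributions

**Marginal gains from one test parameter.** A fitted model does at least as well as any fixed test parameter, so it fits at least one event well. That one event controls the loss of all the others. This argument handles both linear and nonlinear MTPPs (Theorems 2 and 3).

**The guarantee without the algorithm.** The constant $\alpha$ is a quotient $L/U$, where every marginal gain lies in $[L,U]$. Any $k$ events thus gain at least $kL$, while the optimum gains at most $kU$. This gives a deterministic and stronger form of the main theorem (Theorem 4).

**General set functions.** Zhang et al. note that their guarantee also holds for any monotone $\alpha$-submodular function. We prove this form too, with exactly the stated error terms (Theorem 5).

Our proofs use no result of [1] or of any other paper. Section 3.3 lists the corrections to the published statements.

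## 2 Related work

**Subset selection with parameter estimation.** Set functions defined by an optimal training loss are studied in [1, 8, 9]. We keep two ideas from this work. One is to bound a marginal gain by reusing the optimal parameter of a neighboring set, as in [8] and [1, Lemmas 9 and 10]. The other is to compare with the zero parameter, as in [1]. The zero parameter has infinite loss under a linear intensity. Our nonzero test parameter, followed by a comparison between two events, replaces the gradient estimates that [1] uses in this case.

**Stochastic greedy maximization.** The greedy recursion is due to Nemhauser, Wolsey and Fisher [6], and Das and Kempe [7] extended it to weakly submodular functions. The stochastic algorithm and its symmetry argument come from Mirzasoleiman et al. [2]; see also [5]. The closest short analyses we know are those of Khanna et al. [3] and Harshaw et al. [4], both for exact function values. Theorem 4 uses none of these arguments.

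Theorem 5 streamlines them. It draws from the whole ground set, as in [4], and uses the standard padding of the optimum to size $k$. This removes the concavity estimate in the sampling lemma. Treating a missed sample as an additive error also removes the closing estimate on the exponential in [3].

**Modular approximation.** Comparing a set function with a modular one is a familiar device [10]. Theorem 4 is its most elementary instance. Our observation is that this instance already implies the guarantee of [1].

## 3 Problem formulation

### 3.1 Overview of the model

Let $\mathcal H$ be a set of $n$ events $e=(y_e,t_e)$ observed in $[0,T)$. A parameter $\theta\in\Theta$ determines an endogenous intensity $\lambda_\theta\ge0$ and a mark distribution $m_\theta$, both conditioned on the full observed past. We write $\lambda_\theta(e)$ and $m_\theta(e)$ for their values at an event. The exogenous intensity $\mu>0$ and mark probability $q$ enter only through $\mathbb E[\mu]$ and $c=\mathbb E[\log(\mu q)]$. All norms are Euclidean.

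### 3.2 Problem setup

For a regularization coefficient $\rho>0$, define

$$\ell_e(\theta)=\rho\|\theta\|^2-\log\lambda_\theta(e)-\log m_\theta(e),\qquad \Lambda(\theta)=\int_0^T\lambda_\theta(t)\,dt\ge0,$$

$$G(A)=\min_{\theta\in\Theta}\Big[\Lambda(\theta)+\sum_{e\in A}\ell_e(\theta)\Big]\qquad(A\subseteq\mathcal H).$$

As in [1], the minimum is taken to be attained, and $\theta_A$ denotes a minimizer. The objective of [1, Eqs. (6)–(7)] is

$$F(\mathcal S)=c\,|\mathcal S|-T\,\mathbb E[\mu]-G(\mathcal H\setminus\mathcal S).\tag{1}$$

Fix $1\le k\le n$, and let $\mathcal S^*$ maximize $F$ over sets of size at most $k$.

**The algorithm.** Let $\delta\in(0,1)$, and let $s\ge(n/k)\log(1/\delta)$ be an integer. Stochastic greedy starts from $\mathcal S=\emptyset$ and runs for $k$ rounds. Each round draws a uniformly random set $\mathcal V\subseteq\mathcal H\setminus\mathcal S$ of size $\min(s,n-|\mathcal S|)$ and adds the $v\in\mathcal V$ that maximizes $\widehat F(\mathcal S\cup\{v\})$. Here $\widehat F$ is the likelihood reached by inexact training, and $F-\epsilon\le\widehat F\le F$.

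### 3.3 Problem statement

We are to prove that the output $\mathcal S$ satisfies

$$\mathbb E[F(\mathcal S)]-F(\emptyset)\ \ge\ \big(1-\exp(-\alpha)-\alpha\delta\big)\big(F(\mathcal S^*)-F(\emptyset)\big)-k\epsilon.\tag{2}$$

**Normalization.** Theorem 7 of [1] is printed without the terms $F(\emptyset)$. That form follows from (2) under the usual convention $F(\emptyset)\ge0$. Without a sign convention it is false (Appendix A.1).

**Linear models.** We take intensity weights to be nonnegative, as is standard for Hawkes processes and as the proof in [1] requires. We define $\kappa_{\max}$ as a norm, following their Theorem 4 and their proofs. The statement of their Theorem 3 has a stray square.

**Nonlinear models.** Theorems 5 and 6 of [1] are false as printed (Appendix A.2). We use the lower bound actually derived in their Eq. (36). We recover their denominator under the sign conditions implicit in their argument, and give another denominator that needs no such conditions.

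## 4 Our analysis of $F(\mathcal S)$

### 4.1 Characterization of $F(\mathcal S)$

Write $F(e\mid\mathcal S)=F(\mathcal S\cup\{e\})-F(\mathcal S)$, which is zero for $e\in\mathcal S$.

**Definition 1.** *$F$ is monotone if all gains $F(e\mid\mathcal S)$ are nonnegative. It is $\alpha$-submodular if $F(e\mid\mathcal S)\ge\alpha F(e\mid\mathcal S')$ whenever $\mathcal S\subseteq\mathcal S'$ and $e\notin\mathcal S'$. It has gains in $[L,U]$ if $L\le F(e\mid\mathcal S)\le U$ whenever $e\notin\mathcal S$.*

If $F$ has gains in $[L,U]$ and $L\ge0$, then it is monotone and $(L/U)$-submodular, because $F(e\mid\mathcal S)\ge L\ge(L/U)F(e\mid\mathcal S')$. We read $0/0$ as $0$.

**Linear MTPPs.** Here $\theta=(\theta_\lambda,\theta_m)\in\mathbb R_{\ge0}^d\times\mathbb R^d$, the marks are $\pm1$, and

$$\lambda_\theta(t)=\theta_\lambda^\top\kappa_\lambda(t),\qquad m_\theta(e)=\sigma\big(y_e\,\theta_m^\top\kappa_m(t_e)\big),\qquad \sigma(x)=\frac1{1+\exp(-x)}.$$

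The kernel $\kappa_\lambda$ is nonnegative and $\|\int_0^T\kappa_\lambda(t)\,dt\|\le K$. At each event time, every coordinate of $\kappa_\lambda$ is at least $\kappa_{\min}>0$, and we have $\|\kappa_\lambda\|\le\kappa_{\max}$ and $\|\kappa_m\|\le\kappa_{\max,m}$.

**Theorem 2 (Linear MTPP).** *$F$ has gains in $[L,U]$, where*

$$L=c+\frac12+\frac12\log\frac{2\rho}{\kappa_{\max}^2},\qquad U=c+1+\log\frac{2\kappa_{\max}(K+\sqrt\rho)}{\kappa_{\min}^2}+\kappa_{\max,m}\sqrt{\frac{\log2}{\rho}}.$$

*In particular, if $\rho\ge\frac12\kappa_{\max}^2\exp(-1-2c)$, then $F$ is monotone and $(L/U)$-submodular.*

This contains Theorems 3 and 4 of [1]. The threshold on $\rho$ and the numerator $L$ are theirs, while their denominator is

$$c+\frac{\kappa_{\max}}{2\kappa_{\min}}+\log\frac{4\kappa_{\max}\big(K+\sqrt{2\rho\kappa_{\max}/\kappa_{\min}}\big)}{\kappa_{\min}^2}+\kappa_{\max,m}\sqrt{\frac{\log2}{\rho}}+\frac{\kappa_{\max,m}^2\log2}{2\rho}.$$

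It exceeds $U$, since $\kappa_{\max}\ge\kappa_{\min}$ and $\frac12+\log2>1$.

**Nonlinear MTPPs.** Here $0\in\Theta$ and $\Lambda(0)\le\Lambda_{\max}$. For constants $a,b\ge0$ and $\lambda_{\min},m_{\min}>0$, the model satisfies on the observation window

$$\lambda_{\min}\exp(-a\|\theta\|)\le\lambda_\theta\le\lambda_{\max}\exp(a\|\theta\|),\qquad m_{\min}\exp(-b\|\theta\|)\le m_\theta\le1.\tag{3}$$

**Theorem 3 (Nonlinear MTPP).** *Let $D=-\log(\lambda_{\min}m_{\min})$ and $M=\Lambda_{\max}+D$. Then $F$ has gains in $[L,U]$, where*

$$L=c-\log\lambda_{\max}-\frac{a^2}{4\rho},\qquad U=c+D+(a+b)R+\rho R^2,\qquad R=\frac a{2\rho}+\sqrt{\frac{M+c-L}{\rho}}.$$

*In particular, if $\lambda_{\max}<\exp(c)$ and $\rho\ge a^2/(4(c-\log\lambda_{\max}))$, then $F$ is monotone and $(L/U)$-submodular.*

*If $D\ge0$ and $G(A)\ge\rho|A|\,\|\theta_A\|^2$ for all $A$, one may instead take $R=\sqrt{M/\rho}$.*

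With the second choice of $R$, $U$ is exactly the denominator in [1, Theorem 6]. The condition on $G$ says that the fitted, unregularized log-likelihood is nonpositive. It is used without comment in [1, Eq. (39)]. The condition $D\ge0$ holds automatically if we retain their hypothesis $\lambda_{\max}\le\exp(-c)$ alongside $\lambda_{\max}<\exp(c)$.

*Proof sketches of Theorems 2 and 3* (proven in Appendices B.1–B.3). Up to the constant $c$, the gain of $e$ lies between $\inf\ell_e$ and $\ell_e(\theta_A)$, where $A$ consists of the other endogenous events. A test parameter shows that some $f\in A$ has small loss at $\theta_A$. In the linear model, $\ell_e$ and $\ell_f$ differ there by a bounded amount. In the nonlinear model, the small loss of $f$ bounds $\|\theta_A\|$.

### 4.2 Approximation guarantees

**Theorem 4 (Main theorem).** *Suppose that $F$ has gains in $[L,U]$ with $L\ge0$, as under the monotonicity conditions of Theorems 2 and 3. Then every set $\mathcal S$ of $k$ events satisfies*

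$$F(\mathcal S)-F(\emptyset)\ \ge\ \frac LU\,\big(F(\mathcal S^*)-F(\emptyset)\big).$$

*Consequently, (2) holds for every $\alpha\in[0,L/U]$, whatever the sample size and training error.*

**Proof.** Adding events one at a time gives $F(\mathcal S)-F(\emptyset)\ge kL$ and $0\le F(\mathcal S^*)-F(\emptyset)\le kU$. This proves the first claim. The algorithm always returns $k$ events, and $L/U\ge\alpha\ge1-\exp(-\alpha)$, so (2) follows. ∎

The next theorem covers set functions that do not come from a likelihood. It also covers any valid submodularity constant of (1) that is larger than $L/U$ (proven in Appendix B.4).

**Theorem 5 (General set functions).** *Let $F:2^{\mathcal H}\to\mathbb R$ be monotone and $\alpha$-submodular, with $0\le\alpha\le1$. If $F-\epsilon\le\widehat F\le F$, then stochastic greedy satisfies (2).*

## 5 Conclusion

The guarantee for exogenous event selection follows from one test parameter and a telescoping sum. The proof also shows that the explicit constants certify every set of $k$ events equally. Explaining the empirical advantage of greedy selection reported in [1] will therefore need estimates that distinguish between events. Theorem 5 would turn any submodularity constant obtained in that way into a guarantee.

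## A Discussion on the problem statement

This appendix justifies the corrections in Section 3.3. The proofs in Appendix B do not depend on it.

### A.1 Normalization

Suppose that $F$ is monotone and $c\le0$. Then

$$F(\mathcal S^*)\le F(\mathcal H)=cn-T\,\mathbb E[\mu]-G(\emptyset)<0.$$

Multiplying this negative optimum by a factor below one increases it. So for $\epsilon=0$, no feasible set satisfies the unnormalized guarantee.

### A.2 The nonlinear constants

All three examples have a single mark, with $m_\theta=m_{\min}=1$ and $b=0$. Their intensities vanish after time $T$.

**The monotonicity condition.** Theorem 5 of [1] assumes $\lambda_{\max}\le\exp(-c)$ in place of $\lambda_{\max}<\exp(c)$. Take $\lambda_\theta=\lambda_{\min}=\lambda_{\max}=1$, $c=-1$ and $a=\rho=1$. The printed hypotheses hold, but every gain equals $-1$.

**The numerator.** Theorem 6 of [1] has $-a^2c/4-\log\lambda_{\max}$ in place of $L$. Take $\lambda_\theta=\lambda_{\min}=\lambda_{\max}=\exp(-2)$, $c=-1$ and $\rho=a^2>0$. Every gain equals $1$, so no submodularity constant can exceed $1$. Yet the printed numerator is $2+a^2/4$, and the printed denominator does not depend on $a$. Their ratio is unbounded.

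**The denominator.** Correcting the numerator alone is not enough. Take $\Theta=\mathbb R$, $\rho=1$, $a=2$, $c=3/4$ and

$$\lambda_\theta(t)=\exp\big(-\tfrac34+2\theta z(t)\big),\qquad z(t)\in\{-1,+1\},$$

with $\lambda_{\min}=\lambda_{\max}=\exp(-3/4)$. Both versions of the monotonicity condition hold, and $L=1/2$. Keep the signs of the events fixed and let $T\to0$. The printed denominator tends to $9/4+\sqrt3<4$, which would give $\alpha>1/8$. Meanwhile, for nonempty $A$,

$$G(A)\to\frac34|A|-\frac1{|A|}\Big(\sum_{f\in A}z(t_f)\Big)^2.$$

Let $e$ have sign $-1$. If the other endogenous events are $N$ events of sign $+1$, its limiting gain is $\frac32+\frac{3N-1}{N+1}$, which tends to $9/2$ as $N\to\infty$. For fixed $N$, making more and more events of sign $-1$ endogenous as well drives its gain to $1/2$. So there are instances whose best constant is below $1/8$.

## B Proofs of the results in Section 4

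### B.1 The test parameter

**Lemma 6.** *Suppose that some $\theta_0\in\Theta$ satisfies $\Lambda(\theta_0)+\ell_f(\theta_0)\le M$ for all $f\in\mathcal H$. Let $e\notin\mathcal S$ and $A=\mathcal H\setminus(\mathcal S\cup\{e\})$. Then*

$$\inf_\theta\ell_e(\theta)\ \le\ F(e\mid\mathcal S)-c\ \le\ \ell_e(\theta_A).\tag{4}$$

*If $A\ne\emptyset$, then $G(A)\le|A|M$ and some $f\in A$ has $\ell_f(\theta_A)\le M$. If $A=\emptyset$, then $F(e\mid\mathcal S)\le c+M$.*

**Proof.** By (1), $F(e\mid\mathcal S)-c=G(A\cup\{e\})-G(A)$. The two functions being minimized differ by $\ell_e$, so evaluating each at the other's minimizer gives (4).

Since $\Lambda\ge0$, every nonempty $B\subseteq\mathcal H$ satisfies

$$\sum_{f\in B}\ell_f(\theta_B)\le G(B)\le\Lambda(\theta_0)+\sum_{f\in B}\ell_f(\theta_0)\le|B|M.$$

If $A\neq\emptyset$, take $B=A$ and choose the smallest summand on the left. Otherwise take $B=\{e\}$ and use $G(\emptyset)\ge0$. ∎

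### B.2 Linear MTPPs

**Proof of Theorem 2.** Put $r=\|\theta_\lambda\|$. Nonnegativity of $\theta_\lambda$ and the Cauchy–Schwarz inequality give, at every event,

$$\kappa_{\min}\,r\le\lambda_\theta(e)\le\kappa_{\max}\,r.\tag{5}$$

*Lower bound.* The loss is infinite when $r=0$. For $r>0$, the inequality $2\rho r^2\ge1+\log(2\rho r^2)$ gives

$$\ell_e(\theta)\ge\rho r^2-\log(\kappa_{\max}r)\ge L-c.$$

Now apply (4).

*Upper bound.* Let $Z=K+\sqrt\rho$, and choose a test parameter with $\theta_m=0$ and $r=1/Z$. It has $\Lambda+\rho r^2\le K/Z+\rho/Z^2\le1$. By (5), Lemma 6 applies with

$$M=1+\log(2Z/\kappa_{\min}).$$

Put $x=\kappa_{\max,m}\sqrt{(\log2)/\rho}$, so that

$$U=c+M+\log(\kappa_{\max}/\kappa_{\min})+x\ \ge\ c+M.$$

This settles the case $A=\emptyset$.

Otherwise let $\theta=\theta_A$, and take $f\in A$ with $\ell_f(\theta)\le M$. Resetting $\theta_m$ to zero cannot lower the objective, so $\rho\|\theta_m\|^2\le\log2$. All mark probabilities therefore lie in $[\sigma(-x),\sigma(x)]$, whose endpoints have ratio $\exp(x)$. With (5), this gives

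$$\ell_e(\theta)=\ell_f(\theta)+\log\frac{\lambda_\theta(f)}{\lambda_\theta(e)}+\log\frac{m_\theta(f)}{m_\theta(e)}\le M+\log\frac{\kappa_{\max}}{\kappa_{\min}}+x=U-c.$$

Apply (4) again. The stated condition on $\rho$ is equivalent to $L\ge0$. ∎

### B.3 Nonlinear MTPPs

**Proof of Theorem 3.** Put $r=\|\theta\|$. Taking logarithms in (3) and completing the square gives, at every event,

$$\rho\Big(r-\frac a{2\rho}\Big)^2+L-c\ \le\ \ell_e(\theta)\ \le\ D+(a+b)r+\rho r^2.\tag{6}$$

By (4), all gains are at least $L$. The stated conditions on $\lambda_{\max}$ and $\rho$ give $L\ge0$.

Lemma 6 applies with $\theta_0=0$ and $M=\Lambda_{\max}+D$. If $A\ne\emptyset$, some $f$ has $\ell_f(\theta_A)\le M$. The left side of (6), applied to $f$, gives $\|\theta_A\|\le R$. The right side, applied to $e$, then gives $\ell_e(\theta_A)\le U-c$.

If $A=\emptyset$, it suffices to check $U\ge c+M$. Since $\lambda_{\min}m_{\min}\le\lambda_{\max}$, we have $\rho R^2\ge M+c-L\ge\Lambda_{\max}$, as needed.

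Under the additional conditions, $\rho|A|\,\|\theta_A\|^2\le G(A)\le|A|M$ gives $\|\theta_A\|\le\sqrt{M/\rho}$ for nonempty $A$. With this value of $R$, the inequality $U\ge c+M$ follows from $D\ge0$. ∎

### B.4 General set functions

**Proof of Theorem 5.** By monotonicity we may take $|\mathcal S^*|=k$. Let $g(\mathcal S)=F(\mathcal S^*)-F(\mathcal S)$, so that $g(\mathcal S)\le g(\emptyset)$. Fix a round and condition on the past. Let $\mathcal S$ be the current set and $v$ the element added. Inserting the elements of $\mathcal S^*$ one at a time and using $\alpha$-submodularity gives

$$\sum_{o\in\mathcal S^*}F(o\mid\mathcal S)\ge\alpha\big(F(\mathcal S\cup\mathcal S^*)-F(\mathcal S)\big)\ge\alpha\,g(\mathcal S).$$

Generate $\mathcal V$ by independent uniform draws from all of $\mathcal H$, skipping repeats and members of $\mathcal S$. Each of the first $s$ draws $u$ lies in $\mathcal V\cup\mathcal S$, and hence satisfies $F(v\mid\mathcal S)\ge F(u\mid\mathcal S)-\epsilon$. For $u\in\mathcal V$ this follows from the choice of $v$, and for $u\in\mathcal S$ from monotonicity.

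These $s$ draws miss $\mathcal S^*$ with probability $(1-k/n)^s\le\delta$. By symmetry, each $o\in\mathcal S^*$ is the earliest member of $\mathcal S^*$ among them with probability at least $(1-\delta)/k$. These $k$ events are disjoint and all gains are nonnegative, so

$$\mathbb E[F(v\mid\mathcal S)]\ \ge\ \frac{1-\delta}{k}\sum_{o\in\mathcal S^*}F(o\mid\mathcal S)-\epsilon\ \ge\ \frac\alpha k\,g(\mathcal S)-\eta,\qquad \eta=\frac{\alpha\delta}{k}\,g(\emptyset)+\epsilon.$$

Thus $\mathbb E[g(\mathcal S\cup\{v\})]\le(1-\alpha/k)\,g(\mathcal S)+\eta$. After $k$ rounds, the expected gap is at most

$$(1-\alpha/k)^k g(\emptyset)+k\eta\ \le\ \big(\exp(-\alpha)+\alpha\delta\big)\,g(\emptyset)+k\epsilon,$$

which is (2). ∎
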